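# Efficiency of Convergent Natural Gradient Learning in Regular Models — A Proof by One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Amari's efficiency theorem says that on-line natural gradient learning with learning constant $1/t$ has error covariance asymptotic to $G^{-1}/t$, where $G$ is the Fisher information at the target. We give a short proof for independent examples from a model that is regular at the target. One scalar inequality shows that the error is close in mean square to an average of independent vectors. With no global assumption, the covariance formula holds conditionally on the convergent runs, once a set of arbitrarily small probability is removed. When the natural gradient grows at most linearly in root mean square, the formula holds over all runs if and only if distant runs contribute $o(1/t)$ to the mean squared error. We verify this under an explicit drift condition. Two examples show that the unconditional formula can otherwise fail, even when almost every run converges.

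## 1 Introduction

An on-line learner discards each example after one use, so one might expect it to lose information. Theorem 1 of Amari [1997] asserts that nothing is lost asymptotically when the learner follows the natural gradient. The theorem is stated there without proof or explicit regularity conditions. Amari [1998] derives it from a recursion for the error covariance, taking convergence from the theory of stochastic approximation and neglecting the averaged Taylor remainders (see Martens [2020] for a discussion of the assumptions). Convergence alone does not justify that step, as we shall see.

Rigorous efficiency results for such rules go back to Sakrison [1965], Nevel'son and Has'minskii [1973] and Fabian [1978]. The complete arguments known to us have several stages. The method of Fabian [1968], set out in detail by Renlund [2011], proves a central limit theorem for a linearized recursion with dependent noise, bounds its variance, and then compares it with the actual recursion. Sharia [2007a, b] starts from consistency, proves a rate of convergence, and then obtains a linear expansion. These two routes end with the limit distribution. Borkar et al. [2021] reach the covariance itself by combining a central limit theorem with fourth-moment bounds. All three cover much more general recursions than ours.

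The present paper uses the special form of the natural gradient to shorten the argument. We start, as Sharia [2007b, Lemma 3.1] does, from the difference between the learner and an average of scores; approximation by independent sums appears earlier in Kersting [1977]. The simplification is that the mean square of this difference can be bounded *in terms of itself*. The rate and the exact covariance then come from the same inequality. We need no preliminary rate, no moment above the second, and no central limit theorem for dependent variables. Two further devices are borrowed: a lemma of Chung [1954], which we reprove, and localization by Egorov's theorem, as in Fabian's method.

We first fix the assumptions and prove the theorem, in Sections 2 and 3. We then show that the tail condition used for the unconditional covariance is necessary, and give a way to check it. We finally show that the theorem is false if read with no qualification.

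## 2 On-line learning as an average

Let $\xi_1,\xi_2,\dots$ be independent examples from a density $p(\xi;w^*)$ in a family indexed by $w\in R^n$. Let $l=-\log p$ be the loss, $G(w)$ the Fisher information matrix, and $\tilde\nabla l=G(w)^{-1}\nabla l$ the natural gradient. Where this expression is undefined, any measurable convention may be used. From a fixed $w_0$, learning proceeds by

$$w_{t+1}=w_t-\frac1{t+1}\tilde\nabla l(\xi_{t+1};w_t). \tag{1}$$

This is Amari's rule, with $t$ counting the examples used. Put $u_t=w_t-w^*$, $G_*=G(w^*)$ and $\tau=\operatorname{tr}G_*^{-1}$. The efficiency formula is

$$t\,\mathrm E[u_tu_t']\to G_*^{-1}. \tag{2}$$

A prime denotes transposition. All events are determined by the sequence of examples, and $\mathrm E[X;A]$ means $\mathrm E[X1_A]$.

We call the model *regular* at $w^*$ if:

- $G(w)$ is continuous and nonsingular at $w^*$;
- $\nabla l(\xi;w)$ is continuous in mean square at $w^*$;
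- $\mathrm E[\nabla l(\xi;w^*+u)]=G_*u+o(|u|)$ as $u\to0$.

The last condition says that the expected loss is stationary at $w^*$ with Hessian $G_*$. For the noisy perceptron, $\xi=(x,z)$ with $z=f(x,w^*)+\nu$, where $\nu\sim N(0,I)$ is independent of $x$. Regularity is then easy to check.

**Lemma 1.** Suppose that, on a ball around $w^*$, $f$ has a Jacobian $J(x,w)$ continuous in $w$, and

$$\|J(x,w)\|\,\bigl(1+|f(x,w)-f(x,w^*)|\bigr)\le B(x),\qquad \mathrm E[B^2]<\infty .$$

If $G_*$ is nonsingular, the perceptron is regular at $w^*$.

*Proof.* We have $G(w)=\mathrm E[J'J]$ and $\nabla l=J'\{f(x,w)-f(x,w^*)-\nu\}$, so dominated convergence gives both continuity conditions. Let $\bar J$ be the average of the Jacobian over the segment from $w^*$ to $w=w^*+u$. Then $\mathrm E[\nabla l]=\mathrm E[J'\bar J]u$, and $\mathrm E[J'\bar J]\to G_*$, again by dominated convergence. ∎

For a multilayer network of hyperbolic tangent units, $B$ can be taken to be a multiple of $1+|x|$, so the bound holds whenever $\mathrm E|x|^2<\infty$.

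We now separate the ideal step from the remainder:

$$s(\xi)=-\tilde\nabla l(\xi;w^*),\qquad r(\xi,u)=u-\tilde\nabla l(\xi;w^*+u)-s(\xi).$$

In a regular model, $s$ has mean $0$ and covariance $G_*^{-1}$, and

$$b(u):=\mathrm E[r(\xi,u)]=o(|u|),\qquad \rho(u):=\mathrm E|r(\xi,u)|^2\to0\qquad(u\to0). \tag{3}$$

Multiplying (1) by $t+1$ gives $(t+1)u_{t+1}=tu_t+s(\xi_{t+1})+r(\xi_{t+1},u_t)$. Hence, with $S_t=s(\xi_1)+\dots+s(\xi_t)$ and $D_0=0$,

$$tu_t=S_t+D_t,\qquad D_{t+1}=D_t+r(\xi_{t+1},u_t). \tag{4}$$

The average $S_t/t$ has covariance exactly $G_*^{-1}/t$. What has to be shown is that $D_t$ is negligible beside $\sqrt t$.

## 3 One inequality gives efficiency

We use two elementary lemmas. The first is a form of Chung's lemma.

**Lemma 2.** Let $0\le\theta<1$ and $c\ge0$. If $0\le a_t<\infty$ and $a_{t+1}\le a_t+\theta a_t/t+c$ for all large $t$, then $\limsup a_t/t\le c/(1-\theta)$.

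*Proof.* For $k\ge c/(1-\theta)$, the bound $a_t\le kt$ passes from $t$ to $t+1$. Thus $L=\limsup a_t/t$ is finite, and $L\le\limsup(a_{t+1}-a_t)\le\theta L+c$. ∎

The second is needed only when we condition on an event. It uses the following standard fact (Billingsley [1999], Theorems 3.5 and 3.6).

(U) If nonnegative integrable variables $X_t$ converge in distribution to an integrable $X$, then $\mathrm E X_t\to\mathrm EX$ if and only if the $X_t$ are uniformly integrable.

**Lemma 3.** In a regular model, $t^{-1}\mathrm E[S_tS_t';A]\to P(A)G_*^{-1}$ for every event $A$.

*Proof.* If $A$ depends only on the first $m$ examples, then $\mathrm E[S_tS_t';A]=\mathrm E[S_mS_m';A]+(t-m)P(A)G_*^{-1}$ for $t\ge m$. Any event differs from one of this kind by a set of arbitrarily small probability. The contribution of that set is small uniformly in $t$, because $|S_t|^2/t$ is uniformly integrable by (U) and the classical central limit theorem. ∎

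Amari's formula can be read as a statement about the runs that converge, or about all runs. For the second reading we use the growth condition customary in stochastic approximation,

$$\mathrm E|\tilde\nabla l(\xi;w^*+u)|^2\le K(1+|u|^2)\quad\text{for all }u, \tag{5}$$

and a condition on distant runs,

$$\mathrm E\bigl[|u_t|^2;\,|u_t|>\delta\bigr]=o(1/t)\quad\text{for every fixed }\delta>0. \tag{6}$$

Note that (5) gives constants $K_\delta$ such that

$$|b(u)|^2\le\rho(u)\le K_\delta|u|^2\qquad(|u|>\delta). \tag{7}$$

One proof serves for both readings.

**Theorem 1.** Let the model be regular at $w^*$. Suppose that either

(a) $A$ is an event of positive probability on which $w_t\to w^*$ uniformly, or

(b) $A$ is the whole sample space, and (5) and (6) hold.

Then

$$t\,\mathrm E\bigl[\,|u_t-S_t/t|^2\bigm|A\bigr]\to0,\qquad t\,\mathrm E[u_tu_t'\mid A]\to G_*^{-1}. \tag{8}$$

*Proof.* In case (a), put $\delta_t=\sup_A|u_t|$, which tends to $0$, and let $A_t=\{|u_k|\le\delta_k\text{ for all }k\le t\}$. In case (b), let $A_t=A$. In both cases the events $A_t$ decrease and contain $A$, and $A_t$ depends only on $\xi_1,\dots,\xi_t$. Write $\mathrm E_tX=\mathrm E[X;A_t]$ and $d_t=\mathrm E_t|D_t|^2$.

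Fix $0<\varepsilon<1/3$. By (3), choose $\delta$ so that $|b(u)|\le\varepsilon|u|$ and $\rho(u)\le\varepsilon/2$ for $|u|\le\delta$. In case (a), the event $\{|u_t|>\delta\}$ is eventually disjoint from $A_t$. In case (b), it contributes $o(1/t)$ to the means of $|u_t|^2$, $|b(u_t)|^2$ and $\rho(u_t)$, by (6) and (7). So for all large $t$, $d_t$ is finite and

$$\mathrm E_t|b(u_t)|^2\le\varepsilon^2\bigl(\mathrm E_t|u_t|^2+1/t\bigr),\qquad \mathrm E_t\,\rho(u_t)\le\varepsilon .$$

The first equation of (4) gives $t\,\mathrm E_t|u_t|^2\le2\tau+2d_t/t$. Square the second equation and average over the fresh example $\xi_{t+1}$. Since $A_{t+1}\subset A_t$,

$$
\begin{aligned}
d_{t+1}&\le d_t+2\,\mathrm E_t[D_t'\,b(u_t)]+\mathrm E_t\,\rho(u_t)\\
&\le d_t+\frac{\varepsilon}{t}d_t+\frac t\varepsilon\,\mathrm E_t|b(u_t)|^2+\varepsilon\\
&\le d_t+3\varepsilon\,\frac{d_t}{t}+2\varepsilon(\tau+1).
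\end{aligned}\tag{9}
$$

Lemma 2 gives $\limsup d_t/t\le2\varepsilon(\tau+1)/(1-3\varepsilon)$. As $\varepsilon$ is arbitrary, $\mathrm E[|D_t|^2;A]\le d_t=o(t)$, which is the first assertion.

By (4) and the Cauchy–Schwarz inequality,

$$t\,\mathrm E[u_tu_t';A]=t^{-1}\mathrm E[S_tS_t';A]+o(1).$$

The first term on the right equals $G_*^{-1}$ in case (b). In case (a) it tends to $P(A)G_*^{-1}$ by Lemma 3. ∎

Uniform convergence in (a) costs almost nothing. Let $C$ be the event that $w_t\to w^*$. Egorov's theorem states that, for each $\eta>0$, the convergence is uniform on some $A\subset C$ with $P(C\setminus A)<\eta$. Hence $\sqrt t\,u_t-S_t/\sqrt t\to0$ in probability on $C$. Together with the classical central limit theorem for $S_t$, this gives the result under Amari's own premise of convergence.

**Corollary.** Let the model be regular at $w^*$, and let $w_t\to w^*$ almost surely. Then (2) holds conditionally on events of probability arbitrarily close to $1$, and $\sqrt t\,u_t$ converges in distribution to $N(0,G_*^{-1})$.

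This completes the proof of efficiency. The remaining sections examine its hypotheses.

## 4 When no run has to be discarded

We first show that (6) excludes no case in which (5) and the formula both hold. Write $h(u)=\mathrm E[\tilde\nabla l(\xi;w^*+u)]=u-b(u)$ for the mean natural gradient. Under (5), every $u_t$ is square integrable, by induction.

**Theorem 2.** For a model regular at $w^*$ and satisfying (5), formula (2) is equivalent to (6).

*Proof.* One direction is Theorem 1(b). Conversely, assume (2). By (3) and (5), $|h(u)|\le K_1|u|$ for all $u$. Thus $\mathrm E|h(u_t)|=O(t^{-1/2})$, and $\sum h(u_t)/(t+1)$ converges absolutely almost surely. The remaining parts of the increments in (1) are martingale differences with variances $O(t^{-2})$, so their sum also converges. Hence $u_t$ converges almost surely, and by (2) its limit is $0$.

By the Corollary, (2) and (U), the variables $t|u_t|^2$ are uniformly integrable. Since $P(|u_t|>\delta)\to0$, (6) follows. ∎

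Condition (6) can be checked from the model, without assuming convergence. Let $\kappa(u)=u'h(u)/|u|^2$ measure the mean pull toward the target. We use the familiar Lyapunov method, with a function that is flat at the target and therefore sees only distant runs.

**Theorem 3.** Let the model be regular at $w^*$ and satisfy (5). If

$$\inf_{u\ne0}\kappa(u)>0,\qquad\liminf_{|u|\to\infty}\kappa(u)>\tfrac12,$$

then (6), and hence (2), holds for every $w_0$.

*Proof.* Choose $1<\lambda<2$ and $R>0$ such that $2\kappa(u)\ge\lambda$ for $|u|\ge R$. Put $M=R^2/\inf\kappa$ and

$$\phi(u)=|u|^2e^{-M/|u|^2},\qquad\phi(0)=0.$$

The Hessian of $\phi$ is bounded, continuous, and zero at $0$. Also $|u|^2\le\phi(u)+M$. Considering $|u|\ge R$ and $|u|<R$ separately, we get

$$\nabla\phi(u)'h(u)=2\bigl(1+M/|u|^2\bigr)\kappa(u)\phi(u)\ge\lambda\phi(u).$$

Set $a_t=t^2\,\mathrm E\phi(u_t)$. It suffices to prove $a_t=o(t)$, because

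$$\mathrm E\bigl[|u_t|^2;|u_t|>\delta\bigr]\le e^{M/\delta^2}a_t/t^2. \tag{10}$$

Let $g_t=\tilde\nabla l(\xi_{t+1};w_t)$, and let $H_t$ be the largest norm of the Hessian on the segment from $u_t$ to $u_{t+1}$. Taylor's formula and $(t+1)(t+1-\lambda)\le t^2+(2-\lambda)t$ give

$$a_{t+1}\le a_t+(2-\lambda)\frac{a_t}t+\mathrm E\bigl[H_t|g_t|^2\bigr]. \tag{11}$$

By (5), the last term is at most $K_2(1+a_t/t^2)$. Lemma 2, with any $\theta\in(2-\lambda,1)$, yields $a_t=O(t)$. By (10), $u_t\to0$ in mean square.

It follows from (3) and (7) that $g_t+s(\xi_{t+1})=u_t-r(\xi_{t+1},u_t)$ tends to $0$ in mean square. The variables $|s(\xi_{t+1})|^2$ are integrable and identically distributed, while $H_t$ is bounded and tends to $0$ in probability. The last term of (11) therefore tends to $0$. Lemma 2 now applies with arbitrarily small $c$ and gives $a_t=o(t)$. ∎

For instance, take the scalar unit $z=f(wx)+\nu$ with $f(y)=y+\tanh y$ and $x\sim N(0,1)$. Its slope lies between $1$ and $2$, which gives regularity, (5) and $\kappa\ge1/2$. Dominated convergence gives $\kappa\to1$ at infinity. So (2) holds from every starting point.

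## 5 Why the theorem needs a qualification

Both examples below have one weight and standard normal noise, and both are regular by Lemma 1. A dot denotes a derivative.

**Example 1. The formula fails for the simple perceptron.** Take the unit of Amari [1997, Section 6], namely $z=f(wx)+\nu$ with $f(y)=\tanh(y/2)$ and $x\sim N(0,1)$. Substituting $y=wx$ and bounding the normal density by $1$ gives

$$G(w)=\mathrm E[x^2\dot f(wx)^2]\le c|w|^{-3},\qquad c=\int y^2\dot f(y)^2dy<\infty .$$

Given the past, the term of (1) containing $\nu_{t+1}$ is orthogonal to the other terms and has variance $1/\{(t+1)^2G(w_t)\}$.

The event $F=\{|w_1|\ge64c\}$ has positive probability, since the noise is normal. For $m_t=\mathrm E[w_t^2\mid F]$ and $t\ge1$, Jensen's inequality gives

$$m_{t+1}\ge\frac{m_t^{3/2}}{c(t+1)^2}\ge\frac{m_t^{3/2}}{c\,4^t}.$$

By induction, $\sqrt{m_t}\ge16c\,4^t$. Thus $\mathrm E[u_t^2]\to\infty$ for every $w_0$ and $w^*$. For this network the theorem has to be read as in Theorem 1(a).

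**Example 2. Almost sure convergence and (5) do not imply the formula.** Take $z=f(w)+\nu$ with $f(w)=we^{w^4}$ and $w_0=w^*=0$. Then

$$\tilde\nabla l=h(w)-\nu/\dot f(w),\qquad h(w)=\frac w{1+4w^4}.$$

Since $|h|\le1$ and $\dot f\ge1$, (5) holds, and

$$w_t^2+\frac2t+\sum_{k<t}\frac{2w_kh(w_k)}{k+1}\qquad(t\ge1)$$

is a nonnegative supermartingale. The sum has nonnegative terms, so both it and $w_t^2$ converge almost surely. A nonzero limit of $w_t^2$ would make the sum diverge. Hence $w_t\to0$ almost surely.

Now fix a large $t$ and put $R=(\log t)^{1/4}\ge2$. Given $w_1=\nu_1$, the martingale $N_k=\sum_{j=2}^k\nu_j/\{j\dot f(w_{j-1})\}$ has variance below $1$. By Doob's inequality, $\sup_k|N_k|<R$ with conditional probability at least $1/2$.

Suppose this occurs and $w_1\ge3R$. Since $h(w)\le1/(4R^3)$ for $w\ge R$, induction on $k\le t$ gives

$$w_k\ge3R-R-\frac{\log t}{4R^3}\ge R .$$

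Therefore

$$\mathrm E[w_t^2]\ge\tfrac12P(\nu_1\ge3R)=\exp\{-O(\sqrt{\log t})\},$$

and $t\,\mathrm E[w_t^2]\to\infty$. The Corollary applies to this model, but rare slow runs dominate its unconditional variance. No argument from regularity and convergence alone can therefore prove (2) over all runs.
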